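\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{assum}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ep}{\varepsilon}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ut}{\underline{\theta}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\expo}{\mathrm{exp}}

\title{Wealth ladders in periodic portfolio selection\\ with quasi-hyperbolic discounting}
\author{Claude}
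\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hamaguchi and Tse obtained a unique scale-invariant equilibrium for a sophisticated, present-biased agent with periodic S-shaped preference who faces an unfavorable investment prospect. We show that uniqueness does not extend to strategies which depend on current wealth. In their model, with a non-negative interest rate and a positive penalty on losses, we construct stationary Markov equilibria in which wealth at each evaluation date is either zero or a rung of a fixed geometric ladder. When the scale-invariant equilibrium is non-degenerate, arbitrarily fine ladders occur if an explicit index is above one, and do not occur if it is below one. For every degree of present bias there is an interval of benchmarks on which ladders give a strictly higher value at every wealth level. Under an explicit condition on the benchmark, as first the Sharpe ratio and then the bias vanish, the best ladder multiplies the loss from lack of commitment by exactly $(1+\rho-\rho^2)/(1+\rho)^2$, where $\rho$ is an effective discount factor. This ratio can be arbitrarily close to $1/4$.
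\end{abstract}

\noindent\textbf{Keywords:} portfolio selection, present bias, S-shaped utility, Markov equilibrium, scale invariance, value of commitment.

\section{Introduction}

A present-biased investor who cannot commit is playing a game against their later selves (\cite{strotz}, \cite{phelps-pollak}, \cite{laibson}). When utility is homogeneous and wealth grows multiplicatively, this game looks the same at every level of wealth. It is then customary to look only at equilibria with the same symmetry, as in \cite{phelps-pollak} and \cite{luttmer-mariotti}. The restriction costs nothing in an optimization problem. In a game it may discard equilibria, including some which the players prefer.

Hamaguchi and Tse \cite{HT} add quasi-hyperbolic discounting to the periodic evaluation model of Tse and Zheng \cite{TZ}; see \cite{WYY} for another variant of that model. A fund manager trades continuously and receives, at the end of each period, an S-shaped utility of the performance over that period. In \cite{HT}, the gross return which the manager targets cannot depend on the size of the fund. Within this class a periodic equilibrium exists, and \cite[Proposition 5.4]{HT} gives uniqueness when the one-period problem has non-positive value. The class is introduced as a way to obtain controls which are Markovian in time, current wealth and start-of-period wealth \cite[Remark 2.1]{HT}. We ask whether uniqueness holds among all stationary controls of that kind, and how much the restriction costs the agent.

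Our first contribution is a counterexample with a sharp range of validity. We construct \emph{ladder equilibria}: whatever the initial wealth, the manager replicates a portfolio of digital options so that the fund ends the period either ruined or at a point of a grid $\{e^{j\ep}:j\in\bZ\}$. The value function is continuous and every best response is unique. Suppose that the prospect is unfavorable and that the periodic equilibrium is non-degenerate (Assumptions \ref{as:1} and \ref{as:2}). We identify an index $\chi$ such that ladder equilibria with arbitrarily small mesh $\ep$ exist if $\chi>1$ and do not exist if $\chi<1$ (Theorem \ref{thm:fine}). Thus, if $\chi>1$, uniqueness is lost as soon as invariance under all rescalings of wealth is weakened to invariance under a suitable discrete group of rescalings, which can be taken as fine as we wish.

The second contribution concerns welfare. However weak the present bias is, and whatever the other admissible parameters are, there is an interval of benchmarks on which ladder equilibria have a strictly higher value than the periodic equilibrium at every wealth level (Theorem \ref{thm:dominate}). The gain can be a large part of what commitment is worth. Theorem \ref{thm:constant} gives the exact fraction which ladders can recover in the limit of a small Sharpe ratio followed by a weak bias. In that limit the periodic equilibrium can overstate the cost of present bias by any factor below four.

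The idea that the indifference of a later self can support self-fulfilling wealth targets is due to Krusell and Smith \cite{KS}, whose step-function equilibria are the closest precedent for ours. Their savings model is deterministic and their decision rules jump. Randomness is known to work against such constructions. Chatterjee and Eyigungor \cite{CE} show that the agent strictly prefers a lottery at a jump, and they obtain continuous equilibria once lotteries are available. Uniqueness results for stochastic models appear in \cite{HL} and \cite{BRW}. Other forms of multiplicity are studied in \cite{MM}, \cite{CW} and \cite{battaglini}, and history-dependent self-discipline in \cite{BRY}. In our setting the agent has access to every lottery, state prices are lognormal, and nothing but wealth is remembered. What sustains the targets is the ruin threshold created by the S-shaped utility, which leaves a kink in the continuation value even after averaging over the market.

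Our method starts from the reduction to one-period problems and the concavification argument of \cite{BKP}, \cite{TZ} and \cite{HT}. We first confine wealth to a ladder, which reduces the game to two scalar equations. We then determine when the agent stays on the ladder voluntarily.

Section \ref{sect:model} sets up the model and Section \ref{sect:dpe} gives its dynamic programming equation. Section \ref{sect:aux} studies the one-period problems. The main results are proved in Section \ref{sect:main} and interpreted in Section \ref{sect:discuss}. Section \ref{sect:conclude} lists what remains open. Three technical lemmas are proved in the appendix.

\section{The model}\label{sect:model}

\subsection{The economy and the preference}

The market is a Black--Scholes market with interest rate $r$ and Sharpe ratio $\phi$, and the portfolio is evaluated at the dates $\tau,2\tau,\dots$. The one-period pricing kernel is
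\[
Z=R^{-1}e^{sN-s^2/2},\qquad R:=e^{r\tau},\quad s:=|\phi|\sqrt\tau,
\]
where $N$ is standard normal with distribution function $\cN$. The one-period gross returns of non-negative self-financing portfolios form the set
\[
\cY:=\{Y\ge0:\ Y\text{ is $\mathcal F_\tau$-measurable},\ \E[ZY]\le1\},
\]
where $(\mathcal F_t)$ is the Brownian filtration. We have $\sup_{Y\in\cY}\E[Y^\alpha]=e^{h\tau}$ for $\alpha\in(0,1)$, where $h:=\alpha r+\frac{\alpha\phi^2}{2(1-\alpha)}$. See \cite[Sections 2 and 3]{HT} for these facts.

At date $i\tau$ an agent with wealth process $X$ receives $U(X_{i\tau}-\gamma X_{(i-1)\tau})$. Here $\gamma>0$ is the benchmark, $U(x)=x^\alpha$ for $x\ge0$, and $U(x)=-k|x|^\alpha$ for $x<0$. The coming rewards are weighted by $d,\beta d^2,\beta d^3,\dots$, where $d:=e^{-\delta\tau}$. We write
\[
K:=k\gamma^\alpha,\qquad \eta:=1-\beta,\qquad \bar\rho:=de^{h\tau}.
\]
The following is assumed throughout. It implies $\bar\rho<1$.

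\begin{assum}\label{as:1}
$\alpha,\beta\in(0,1)$, $k>0$, $r\ge0$, $\phi\ne0$ and $\delta>h$.
\end{assum}

\subsection{Markov strategies and equilibria}

A \emph{Markov strategy} is a jointly measurable family $(Y_\ell)_{\ell\in\bR}$ in $\cY$. An agent who enters a period with wealth $e^\ell$ replicates the copy of $Y_\ell$ built from the Brownian increments of that period. Zero wealth is absorbing. For $X_0=x$, put
\[
W(x):=\E\Big[\sum_{i\ge1}d^iU(X_{i\tau}-\gamma X_{(i-1)\tau})\Big].
\]

\begin{defi}[Markov equilibrium]
A Markov strategy is an \emph{equilibrium} if, for every $x>0$, the return $Y_{\log x}$ maximizes $d\,\E[U(xY-\gamma x)+\beta W(xY)]$ over $Y\in\cY$. The maximum is the \emph{value} $V(x)$.
\end{defi}

The periodic equilibria of \cite{HT} correspond to the case where $Y_\ell$ does not depend on $\ell$.

\begin{defi}[Ladder equilibrium]
An equilibrium is a \emph{ladder equilibrium} with mesh $\ep>0$ if, for every $\ell$, we have $Y_{\ell+\ep}=Y_\ell$ and $e^\ell Y_\ell\in\{0\}\cup e^{\ep\bZ}$ almost surely.
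\end{defi}

Deviations range over the whole of $\cY$, so the ladder is not a constraint on the agent.

\section{Dynamic programming equation for Markov strategies}\label{sect:dpe}

For $\theta\in\bR$, define
\[
f(y;\theta):=U(y-\gamma)+K+\theta y^\alpha,\qquad
\Phi(\theta):=\sup_{Y\in\cY}\E[f(Y;\theta)]-K .
\]
Then $f(0;\theta)=0$, and $\Phi$ is convex, non-decreasing and $e^{h\tau}$-Lipschitz. Let $A_\expo$ be the fixed point of the contraction $d\Phi$. By \cite[system (3.3) and Theorem 5.1]{HT}, the value of a pre-committing agent is $V_\pre(x)=d\,\Phi(\beta A_\expo)x^\alpha$.

\begin{prop}\label{prop:dpe}
A Markov strategy is an equilibrium if and only if there is a bounded measurable function $w$ such that, for all $\ell$,
\begin{align}
&Y_\ell\text{ maximizes }\E[U(Y-\gamma)+w(\ell+\log Y)Y^\alpha]\text{ over }Y\in\cY,\label{eq:br}\\
&w(\ell)=d\,\E[\beta U(Y_\ell-\gamma)+w(\ell+\log Y_\ell)Y_\ell^\alpha],\label{eq:w}
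\end{align}
where the terms containing $w$ on the right vanish at a zero return. In this case $w(\ell)=\beta e^{-\alpha\ell}W(e^\ell)$ and
\begin{equation}\label{eq:V}
e^{-\alpha\ell}V(e^\ell)=w(\ell)+d\eta\,\E[U(Y_\ell-\gamma)].
\end{equation}
Moreover $w\le\beta A_\expo$ and $V\le V_\pre$.
\end{prop}

\begin{proof}
Since $|U(y-\gamma)|\le K+y^\alpha$ and $\E[X_{i\tau}^\alpha]\le e^{ih\tau}x^\alpha$, the function $\beta e^{-\alpha\ell}W(e^\ell)$ is bounded. Conditioning on the first period shows that it solves \eqref{eq:w}. It is the only bounded solution, because the right side of \eqref{eq:w} is a $\bar\rho$-contraction. Homogeneity of $U$ now gives \eqref{eq:br} and \eqref{eq:V}. Finally, $\bar w:=\sup w/\beta$ satisfies $\bar w\le d\Phi(\bar w)$ by \eqref{eq:w}. Hence $\bar w\le A_\expo$, and $V\le V_\pre$ follows.
\end{proof}

When the prospect is exactly neutral, the uniqueness result of \cite{HT} does extend.

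\begin{prop}\label{prop:neutral}
If $\Phi(0)=0$, then $w\equiv0$ in every Markov equilibrium, and each $Y_\ell$ is the optimizer of $\Phi(0)$.
\end{prop}

\begin{proof}
Here $A_\expo=0$, so $w\le0$. As $\E[U(Y_\ell-\gamma)]\le0$, \eqref{eq:br} and \eqref{eq:V} give $w(\ell)\ge d\Phi(\inf w)\ge\bar\rho\inf w$. Thus $\inf w\ge0$. The optimizer of $\Phi(0)$ is unique by \cite[Proposition 4.5]{HT}.
\end{proof}

\section{Two families of one-period optimization problems}\label{sect:aux}

In this section $\gamma>R$. This holds whenever $\Phi(0)<0$, because the constant $R$ belongs to $\cY$. Put $\ut:=-(1+k^{1/(1-\alpha)})^{1-\alpha}<-1$. We often suppress the argument $\theta$.

\subsection{The unrestricted problem}

Let $\theta\in(\ut,0]$. The function $f$ is strictly convex on $[0,\gamma]$. For $y>\gamma$,
\begin{equation}\label{eq:kappa}
\kappa(y;\theta):=-y^{2-\alpha}f''(y)=\alpha(1-\alpha)\big[(1-\gamma/y)^{\alpha-2}+\theta\big]>(1-\alpha)y^{1-\alpha}f'(y),
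\end{equation}
and $\kappa(y;\theta)$ decreases in $y$. So there is $\bar y\in(\gamma,\infty]$ such that $f'>0>f''$ on $(\gamma,\bar y)$ and $f'\le0$ beyond $\bar y$. Let $I:(0,\infty)\to(\gamma,\bar y)$ be the inverse of $f'$.

Set $g(b;\theta):=e^{-b}f(e^b;\theta)$. Its supremum $m(\theta)$ is positive, because $\max_y f(y;0)/y^\alpha=|\ut|$. The sign of $g'$ is that of $yf'-f$, whose derivative is $yf''$. Hence $g$ increases strictly up to a point $a=a(\theta)>\log\gamma$, then decreases strictly for as long as it is positive, and does not become positive again. With $\kappa(\theta):=\kappa(e^a;\theta)>0$, differentiation gives
\begin{equation}\label{eq:geom}
m=g(a)=f'(e^a),\quad g''(a)=e^af''(e^a)=-\kappa e^{(\alpha-1)a},\quad m'(\theta)=e^{(\alpha-1)a},\quad a'(\theta)=-\frac{1-\alpha}{\kappa}.
\end{equation}
These functions extend smoothly to $\theta=\ut$. There $m=0$, $\kappa>0$ and $e^a=\bar y=\gamma(1+k^{-1/(1-\alpha)})$, and we put $I(0):=\bar y$.

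By \cite[Proposition EC.1]{TZ}, restated in \cite[Lemma 4.4]{HT}, the supremum $\Phi(\theta)$ is attained at
\begin{equation}\label{eq:Ytheta}
Y^\theta=I\big(me^{s(N-n)}\big)\one_{\{N<n\}},
\end{equation}
where $n=n(\theta)$ is fixed by $\E[ZY^\theta]=1$. Thus $\cN(n)$ is the survival probability and $e^a$ is the lowest return of a surviving fund. Define
\[
H(\theta):=\E[(Y^\theta)^\alpha],\qquad C(\theta):=\E\big[\kappa(Y^\theta;\theta)(Y^\theta)^\alpha;\,Y^\theta>0\big].
\]

\begin{lemm}\label{lem:smooth}
The quantities $n,\Phi,H,C$ extend to $C^1$ functions of $(\theta,s,\gamma)\in[\ut,0]\times[0,\infty)\times(R,\infty)$. They satisfy $\Phi'=H\in(0,e^{h\tau}]$ and $H'\ge0$. At $s=0$, $\Phi$ equals $\Phi^0:=Rm-K$.
\end{lemm}

A constant $w\equiv\theta\in(\ut,0]$ solves \eqref{eq:br}--\eqref{eq:w} exactly when $\theta$ is a fixed point of
\[
T(\theta):=d\,[\beta\Phi(\theta)+\eta\theta H(\theta)].
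\]
Note that $T'=d(H+\eta\theta H')\le\bar\rho<1$ on $[\ut,0]$.

\begin{assum}\label{as:2}
$\Phi(0)<0$ and $T(\ut)>\ut$.
\end{assum}

Under this assumption $T$ has a unique fixed point $\hat\theta\in(\ut,0)$. The periodic equilibrium is $Y^{\hat\theta}$, with value $\hat V(x)=d\,\Phi(\hat\theta)x^\alpha$. In the notation of \cite{HT}, $\hat\theta=A_{\mathrm{soph}}$, and Assumption \ref{as:2} says that $A_{\mathrm{myopic}}<0$ and $A_{\mathrm{soph}}>\ut$. Our index is $\chi:=\chi(\hat\theta)$, where
\begin{equation}\label{eq:chi}
\chi(\theta):=d(1-\beta)(1-\alpha)\,\frac{|\theta|\,e^{(2\alpha-1)a(\theta)}\,\cN'(n(\theta))}{s\,m(\theta)}.
\end{equation}

\subsection{The problem on a ladder}

Call $(\theta,\ep)\in(\ut,0)\times(0,\infty)$ \emph{regular} if $e^b>\gamma$, $g(b)>0$, $g''(b)<0$ and $f'(e^b)>0$ whenever $|b-a|\le2\ep$. This holds for small $\ep$, locally uniformly in $\theta$. For a regular pair there is a unique $b^*=b^*(\theta,\ep)\in(a-\ep,a)$ with
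\[
g(b^*)=g(b^*+\ep).
\]
The implicit function theorem, applied to $\int_0^1g'(b^*+\ep v)\rd v=0$, shows that $b^*$ is smooth up to $\ep=0$ and that $b^*=a-\ep/2+O(\ep^2)$.

Every ladder of returns with mesh $\ep$ can be written as $e^{b+\ep\bZ}$ with $b\in[b^*,b^*+\ep]$. For such $b$, consider
\begin{equation}\label{eq:ladderprob}
\Psi_\ep(b,\theta):=\sup\big\{\E[f(Y;\theta)]-K:\ Y\in\cY,\ Y\in\{0\}\cup e^{b+\ep\bZ}\text{ a.s.}\big\}.
\end{equation}
Put $y_{-1}:=0$ and, for $j\ge0$,
\[
y_j:=e^{b+j\ep},\qquad q_j:=\frac{f(y_j)-f(y_{j-1})}{y_j-y_{j-1}}.
\]

\begin{lemm}\label{lem:ladder}
Let $(\theta,\ep)$ be regular and $b\in[b^*,b^*+\ep]$. Then $q_0\ge q_1>0$, with equality only if $b=b^*$. Problem \eqref{eq:ladderprob} has the unique optimizer
\begin{equation}\label{eq:stair}
Y^{b,\theta}=\sum_{j\ge0}(y_j-y_{j-1})\one_{\{\lambda Z<q_j\}},
\end{equation}
where $\lambda>0$ is fixed by $\E[ZY^{b,\theta}]=1$. The function
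\[
T_\ep(b,\theta):=d\,\E\big[\beta U(Y^{b,\theta}-\gamma)+\theta(Y^{b,\theta})^\alpha\big]
\]
and $\Psi_\ep$ are smooth in $(b,\theta,\ep)$ on this domain. Each takes the same value at $b^*$ as at $b^*+\ep$.
\end{lemm}

\begin{proof}
We have $q_0=g(b)$ and
\begin{equation}\label{eq:q01}
q_0-q_1=\frac{g(b)-g(b+\ep)}{1-e^{-\ep}},
\end{equation}
so the first claim follows from regularity. If $j\ge1$ and $q_{j+1}>0$, then $y_j<\bar y$ and $q_j>f'(y_j)>q_{j+1}$. Hence $q_j^+$ is non-increasing, and it tends to zero. Every rung $y<y_0$ satisfies $f(y)\le g(b^*)y\le q_0y$. Therefore, for $q>0$,
\[
J(q):=\max_{y\in\{0\}\cup e^{b+\ep\bZ}}\big(f(y)-qy\big)=\sum_{j\ge0}(y_j-y_{j-1})(q_j-q)^+ .
\]
Unless $q$ is one of the $q_j$, the only maximizer is $\sum_j(y_j-y_{j-1})\one_{\{q<q_j\}}$.

The $q_j$ and their derivatives in $(b,\theta,\ep)$ decay exponentially in $j$, while the density of $Z$ vanishes to infinite order at zero. So the series for the cost and the utility of \eqref{eq:stair} converge and can be differentiated term by term. The cost has a negative derivative in $\lambda$. It tends to $0$ as $\lambda\to\infty$, and its limit as $\lambda\to0$ is at least $y_0/R>1$. This determines $\lambda$ as a smooth function.

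Any feasible $Y$ satisfies $\E[f(Y)]\le\lambda+\E[J(\lambda Z)]$. As $Z$ has no atoms, equality holds exactly for \eqref{eq:stair}. Finally, $b^*$ and $b^*+\ep$ describe the same problem.
\end{proof}

We need the behavior of $T_\ep$ in two limits. The first is that of a fine mesh.

\begin{lemm}\label{lem:fine}
Fix $s>0$. As $\ep\downarrow0$, locally uniformly in $\theta\in(\ut,0)$ and uniformly in $b\in[b^*,b^*+\ep]$,
\begin{align}
\partial_b^2T_\ep(b,\theta)&=\chi(\theta)\kappa(\theta)+o(1),\label{eq:fine1}\\
\Psi_\ep(b,\theta)&=\Phi(\theta)-\tfrac{\ep^2}{24}C(\theta)+o(\ep^2),\label{eq:fine2}\\
T_\ep(b^*+\ep,\theta)&=T(\theta)+\tfrac{\ep^2}{24}\big[2\chi(\theta)\kappa(\theta)-d\beta C(\theta)-d\eta\theta C'(\theta)\big]+o(\ep^2).\label{eq:fine3}
\end{align}
As a function of $\theta$, the left side of \eqref{eq:fine3} converges to $T$ locally in $C^1$.
\end{lemm}

The second is that of a small Sharpe ratio. Define
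\[
\Psi^0(b,\theta):=Rg(b;\theta)-K,\qquad T^0(b,\theta):=d\beta\,\Psi^0(b,\theta/\beta).
\]
A digital option $e^b\one_{\{N<n\}}$ of unit cost pays with probability $\cN(n)\ge\cN(n-s)=Re^{-b}$. So for every $s$,
\begin{equation}\label{eq:digital}
\Psi_\ep(b,\theta)\ge\Psi^0(b,\theta)\ge\Psi^0(b^*,\theta),\qquad b\in[b^*,b^*+\ep].
\end{equation}

\begin{lemm}\label{lem:small}
Fix $\beta$. The following hold uniformly over any compact set of regular pairs $(\theta,\ep)$.
\begin{enumerate}
\item For each small $\iota>0$, as $s\downarrow0$ we have $\Psi_\ep\to\Psi^0$ and $T_\ep\to T^0$, together with their first derivatives in $(b,\theta)$, uniformly in $b\in[b^*+\iota,b^*+\ep]$.
\item For each $M>0$ there are $\iota,s_0>0$ such that $T_\ep(b,\theta)\le T_\ep(b^*,\theta)-M(b-b^*)$ for all $b\in[b^*,b^*+\iota]$ and $s<s_0$.
\end{enumerate}
\end{lemm}

\section{Solutions to the main problems}\label{sect:main}

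In a ladder equilibrium, $w$ is $\ep$-periodic because the solution of \eqref{eq:w} is unique. So $w$ takes a single value $\theta=w(0)$ on the rungs. The next result describes the possible pairs $(\theta,\ep)$. Put $\kappa^\pm:=e^{\pm2\ep}\kappa(e^{a\mp2\ep};\theta)$, so that $\kappa^\pm=\kappa(\theta)+O(\ep)$.

\begin{prop}\label{prop:char}
Let $\gamma>R$ and let $(\theta,\ep)$ be regular. Consider the conditions
\begin{align}
&T_\ep(b^*+\ep,\theta)=\theta,\tag{L1}\label{L1}\\
&b^*\in\ep\bZ,\tag{L2}\label{L2}\\
&T_\ep(b,\theta)\le\theta-\tfrac12\kappa^+(b-b^*)(b^*+\ep-b)\quad\text{for all }b\in[b^*,b^*+\ep],\tag{L3}\label{L3}\\
&\partial_bT_\ep(b^*+\ep,\theta)\ge\tfrac12\kappa^-\ep.\tag{L4}\label{L4}
\end{align}
\begin{enumerate}
\item If \eqref{L1}, \eqref{L2} and \eqref{L3} hold, there is a ladder equilibrium with mesh $\ep$ and $w(0)=\theta$. Its functions $W$ and $V$ are continuous, and the maximizer in \eqref{eq:br} is almost surely unique for every $\ell$.
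\item Every ladder equilibrium with mesh $\ep$ and $w(0)=\theta$ satisfies \eqref{L1}, \eqref{L2} and \eqref{L4}.
\end{enumerate}
In both cases, for $\ell\in[0,\ep]$,
\begin{equation}\label{eq:wV}
w(\ell)=T_\ep(b^*+\ep-\ell,\theta),\qquad V(e^\ell)=de^{\alpha\ell}\,\Psi_\ep(b^*+\ep-\ell,\theta).
\end{equation}
\end{prop}

\begin{proof}
Let $b(\ell)\in(b^*,b^*+\ep]$ be congruent to $-\ell$ modulo $\ep$. Up to a constant, the objective in \eqref{eq:br} is $\E[f_\ell(Y)]$, where
\[
f_\ell(y):=f(y;\theta)+\big(w(\ell+\log y)-\theta\big)y^\alpha .
\]

(1) Take $Y_\ell:=Y^{b(\ell),\theta}$ and $w(\ell):=T_\ep(b(\ell),\theta)$. This $w$ is continuous by Lemma \ref{lem:ladder}. By \eqref{L1} and \eqref{L2} it equals $\theta$ on $\ep\bZ$. Hence \eqref{eq:w} holds, and $f_\ell=f$ on $\{0\}\cup e^{b(\ell)+\ep\bZ}$.

Now let $y=y'e^v$, where $y'\in e^{b(\ell)+\ep\bZ}$ and $0<v<\ep$. By \eqref{L3},
\[
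f_\ell(y)\le f(y)-\tfrac12\kappa^+v(\ep-v)y^\alpha .
\]
If $y\le e^{b^*}$, then $f_\ell(y)<g(b^*)y\le q_0y$. So $f_\ell(y)$ is strictly below the chord of $f$ over $[0,y_0]$. If $y>e^{b^*}$, then $y'>e^{a-2\ep}$, and $-f''\le\kappa(e^{a-2\ep};\theta)(y')^{\alpha-2}$ on $[y',y'e^\ep]$. So $f(y)$ exceeds the chord of $f$ over this interval by at most
\[
\tfrac12\kappa(e^{a-2\ep};\theta)(y')^{\alpha-2}(y-y')(y'e^\ep-y)<\tfrac12\kappa^+v(\ep-v)y^\alpha,
\]
and $f_\ell(y)$ is again strictly below a chord. In either case $f_\ell(y)-qy<J(q)$ for all $q>0$. It follows that every $Y\in\cY$ satisfies $\E[f_\ell(Y)]\le\lambda+\E[J(\lambda Z)]$, with equality exactly for $Y=Y_\ell$. This proves \eqref{eq:br}.

(2) Since $f_\ell=f$ on the ladder, $Y_\ell$ solves \eqref{eq:ladderprob}. Thus $Y_\ell=Y^{b(\ell),\theta}$, and $w(\ell)=T_\ep(b(\ell),\theta)$ by \eqref{eq:w}. In particular $w$ is continuous, has one-sided derivatives, and is smooth outside $-b^*+\ep\bZ$.

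Fix $\ell$, and note that $q_1<q_0$ because $b(\ell)>b^*$. We claim that
\begin{equation}\label{eq:lagr}
f_\ell(y)-qy\le J(q)\qquad\text{for all }y,q>0.
\end{equation}
Otherwise, for some $y$ and some $c>0$, the left side exceeds $J(q)+c$ on a compact interval $Q$ of values of $q$ which does not contain $q_0$. Replace $Y_\ell$ by $y$ on a subset of $\{\lambda Z\in Q\}$ of small probability $\pi$. The cost changes by $O(\pi)$, and we restore it by moving the threshold $q_0$ in \eqref{eq:stair} by $O(\pi)$. The first change raises $\E[f_\ell(Y)-\lambda ZY]$ by at least $c\pi$. The second lowers it by $O(\pi^2)$. This contradicts \eqref{eq:br}.

Equality holds in \eqref{eq:lagr} at $y=y_0$ for every $q\in[q_1,q_0]$. Hence
\[
f_\ell'(y_0+)\le q_1<q_0\le f_\ell'(y_0-).
\]
So $w$ is not differentiable at $0$. This gives \eqref{L2}, and then \eqref{L1} and \eqref{eq:wV}. The first inequality also gives
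\[
-w'(0+)\,y_0^{\alpha-1}\ge f'(y_0)-q_1\ge\tfrac12(y_1-y_0)\,\kappa(y_1;\theta)\,y_1^{\alpha-2}\ge\tfrac12\kappa^-\ep\,y_0^{\alpha-1},
\]
which is \eqref{L4}.
\end{proof}

\begin{lemm}\label{lem:close}
Under Assumption \ref{as:2}, every ladder equilibrium with mesh $\ep\le1$ satisfies
\[
|w(0)-\hat\theta|\le c\,\ep^{\alpha/2},\qquad |V(x)-\hat V(x)|\le c\,\ep^{\alpha/2}x^\alpha .
\]
The constant $c$ depends only on the model parameters and stays bounded as $s\downarrow0$.
\end{lemm}

\begin{proof}
Let $\theta=w(0)$, which is bounded by \eqref{eq:w}. Rounding a return down to the ladder keeps it in $\cY$. It changes $\E[f(Y;\theta)]$ by $O(\ep^\alpha)$, since $f$ is $\alpha$-H\"older. Therefore
\[
\psi_\ell:=\E[f(Y_\ell;\theta)]-K=\Phi(\theta)+O(\ep^\alpha).
\]
Put $\xi:=\E[Y_0^\alpha]$. Adding the inequalities $\Phi(\hat\theta)\ge\psi_0+(\hat\theta-\theta)\xi$ and $\Phi(\theta)\ge\Phi(\hat\theta)+(\theta-\hat\theta)H(\hat\theta)$ gives $(\theta-\hat\theta)(\xi-H(\hat\theta))\ge-O(\ep^\alpha)$. By \eqref{eq:w} and $\hat\theta=T(\hat\theta)$,
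\[
\theta-\hat\theta=d\beta\big(\psi_0-\Phi(\hat\theta)\big)+d\eta\xi(\theta-\hat\theta)+d\eta\hat\theta\big(\xi-H(\hat\theta)\big).
\]
Multiply by $\theta-\hat\theta$ and use $\hat\theta<0$ to get $(1-\bar\rho)(\theta-\hat\theta)^2\le O(\ep^\alpha)$. The bound on $V(e^\ell)=de^{\alpha\ell}\psi_\ell$ follows.
\end{proof}

\begin{theo}[Existence of fine ladders]\label{thm:fine}
Suppose Assumption \ref{as:2} holds.
\begin{enumerate}
\item If $\chi>1$, then for every large integer $i$ there is a ladder equilibrium with mesh
\[
\ep_i=\frac{a(\hat\theta)}{i+1/2}+O(i^{-3}).
\]
It has a continuous value function $V_i$ and unique best responses. Uniformly in $x>0$,
\begin{equation}\label{eq:gain}
\frac{V_i(x)-\hat V(x)}{\ep_i^2\,x^\alpha}\longrightarrow\frac{d\,\big\{2\chi\kappa H-C+d\eta[HC+|\hat\theta|(C'H-CH')]\big\}}{24\,(1-T')},
\end{equation}
where all functions are evaluated at $\hat\theta$.
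\item If $\chi<1$, there is $\ep_0>0$ such that no ladder equilibrium has mesh below $\ep_0$.
\end{enumerate}
\end{theo}

\begin{proof}
(1) By Lemma \ref{lem:fine} and $T'<1$, equation \eqref{L1} has a unique solution $\theta_\ep$ near $\hat\theta$ for small $\ep$. It is continuous in $\ep$, and
\begin{equation}\label{eq:thetaeps}
\theta_\ep-\hat\theta=\frac{\ep^2}{24}\cdot\frac{2\chi\kappa-d\beta C-d\eta\hat\theta C'}{1-T'}+o(\ep^2).
\end{equation}
The function $T_\ep(\cdot,\theta_\ep)$ equals $\theta_\ep$ at both ends of $[b^*,b^*+\ep]$. By \eqref{eq:fine1} and $\chi>1$, its second derivative exceeds $\kappa^+$ for small $\ep$. This gives \eqref{L3}.

Next, $b^*(\theta_\ep,\ep)/\ep=a(\hat\theta)/\ep-\frac12+O(\ep)$ is continuous in $\ep$, and $a(\hat\theta)>\log R\ge0$. So it equals any given large integer $i$ at some $\ep_i$ of the stated form. This gives \eqref{L2}, and Proposition \ref{prop:char} applies.

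By \eqref{eq:wV} and \eqref{eq:fine2}, with $\ep=\ep_i$,
\[
x^{-\alpha}\big(V_i(x)-\hat V(x)\big)=d\big[H\,(\theta_\ep-\hat\theta)-\tfrac{\ep^2}{24}C\big]+o(\ep^2).
\]
Substituting \eqref{eq:thetaeps} and $T'=d(H+\eta\hat\theta H')$ yields \eqref{eq:gain}.

(2) Suppose there are ladder equilibria with $\ep\to0$. By Lemma \ref{lem:close}, $\theta=w(0)\to\hat\theta$, so $(\theta,\ep)$ is eventually regular. Since $T_\ep(b^*,\theta)=T_\ep(b^*+\ep,\theta)$, \eqref{eq:fine1} gives $\partial_bT_\ep(b^*+\ep,\theta)=\frac12\chi\kappa\ep+o(\ep)$. Then \eqref{L4} forces $\chi\ge1$.
\end{proof}

We now exhibit parameters for which $\chi>1$ and the limit in \eqref{eq:gain} is positive. One of the two cases uses the following condition, which involves neither $\beta$ nor $\phi$:
\begin{equation}\label{eq:S}
\delta>\alpha r\qquad\text{and}\qquad R\,m(0)<K<|\ut|/d .
\end{equation}
Here $m(0)=\max_{y>0}f(y;0)/y$. Since $m(0)>K/\gamma$, the condition implies $\gamma>R$.

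\begin{theo}[Ladders improve on the periodic equilibrium]\label{thm:dominate}
In each of the following cases, Assumption \ref{as:2} holds, $\chi>1$, and for all large $i$ we have $V_i(x)>\hat V(x)$ for every $x>0$.
\begin{enumerate}
\item The parameters $\alpha,\beta,k,r,\phi,\tau,\delta$ are arbitrary subject to Assumption \ref{as:1}, and $\gamma$ lies in a non-empty open interval determined by them.
\item Condition \eqref{eq:S} holds, $\beta\in(0,1)$ is arbitrary, and $|\phi|>0$ is small enough given the other parameters.
\end{enumerate}
\end{theo}

\begin{proof}
In both cases we let the parameters approach a limit, with $\gamma>R$ at the limit. We do so in such a way that Assumption \ref{as:2} holds, $\hat\theta$ converges to a point of $[\ut,0)$, and $s\,m(\hat\theta)\to0$. By Lemma \ref{lem:smooth}, the quantities $a,n,H,H',C,C'$ then stay bounded, while $\kappa$ and $H$ stay away from zero. So $\chi\to\infty$, and the limit in \eqref{eq:gain} is eventually positive.

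(1) We vary $\gamma$. The digital option used for \eqref{eq:digital} gives $\Phi(0)\ge Rm(0)-K$, which is positive for $\gamma$ near $R$. Also $\Phi(0)\to-\infty$ as $\gamma\to\infty$, because $U(y-\gamma)\le(1+k)y^\alpha-K$. Let $\gamma_0>R$ be the largest zero of $\gamma\mapsto\Phi(0)$.

At $\gamma_0$ we have $T(0)=0$, and hence $T(\ut)>\ut$ because $T'<1$. On the other hand $T(\ut)\le-d\beta K\to-\infty$ as $\gamma\to\infty$. Let $\gamma_1$ be the first $\gamma>\gamma_0$ at which $T(\ut)=\ut$. Assumption \ref{as:2} holds on $(\gamma_0,\gamma_1)$, where
\[
0<\hat\theta-\ut\le\frac{T(\ut)-\ut}{1-\bar\rho}.
\]
Thus $\hat\theta\to\ut$ and $m(\hat\theta)\to0$ as $\gamma\uparrow\gamma_1$.

(2) At $s=0$ we have $T(0)=d\beta(Rm(0)-K)<0$. We also have $T(\ut)=-\beta dK-\eta|\ut|\,dH(\ut)>\ut$. So Assumption \ref{as:2} holds for small $s$, and $\hat\theta$ converges to a point of $(\ut,0)$ as $s\downarrow0$.
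\end{proof}

The gain in \eqref{eq:gain} is of order $\ep^2$, so it is coarser ladders which matter for welfare. We measure the loss from lack of commitment by
\[
\cL(V):=\sup_{x>0}\frac{V_\pre(x)-V(x)}{x^\alpha},
\qquad
\mathcal R(\beta,s):=\inf\Big\{\frac{\cL(V)}{\cL(\hat V)}:\ V\text{ is the value of a ladder equilibrium}\Big\}.
\]
Under \eqref{eq:S}, the equation $A=d\,\Phi^0(A)$ has a unique solution $A\in(\ut,0)$. Define the effective discount factor
\[
\rho:=d\,(\Phi^0)'(A)=dRe^{(\alpha-1)a(A)}\in(0,1).
\]

\begin{theo}[The best ladder]\label{thm:constant}
Fix $\alpha,k,\gamma,r,\tau,\delta$ satisfying \eqref{eq:S}. Then
\[
\lim_{\beta\uparrow1}\ \liminf_{s\downarrow0}\mathcal R(\beta,s)
=\lim_{\beta\uparrow1}\ \limsup_{s\downarrow0}\mathcal R(\beta,s)
=\frac{1+\rho-\rho^2}{(1+\rho)^2}.
\]
\end{theo}

\begin{proof}
Put $\kappa_0:=\kappa(A)$ and $\Delta:=\eta(1-\alpha)|A|/\kappa_0$. The symbol $o(\cdot)$ refers to $(\eta,\ep)\to(0,0)$.

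\emph{Step 1: the limit $s=0$.} At $(\beta,\ep)=(1,0)$, the map $\theta\mapsto T^0(b^*+\ep,\theta)$ is $d\Phi^0$, which has slope $\rho<1$ at its fixed point $A$. So there is a compact interval $\mathcal U$ around $A$ on which, for all $(\beta,\ep)$ near $(1,0)$, this map has slope uniformly below one and a unique fixed point $\theta^0=\theta^0(\beta,\ep)$. Moreover $\theta^0\to A$.

Let $\zeta:=\theta^0/\beta$, so that $\zeta=d\Psi^0(b^*+\ep,\zeta)$. By \eqref{eq:geom}, $a(\zeta)-a(\theta^0)=\Delta(1+o(1))$, and hence
\[
a(\zeta)-(b^*+\ep)=\Delta-\ep/2+o(\Delta+\ep).
\]
For $\theta$ near $A$, the function $d\Psi^0(\cdot,\theta)$ has its maximum $d\Phi^0(\theta)$ at $a(\theta)$. Its second derivative tends to $-\rho\kappa_0$ as $(b,\theta)\to(a(A),A)$. Therefore, for $b\in[b^*,b^*+\ep]$,
\begin{equation}\label{eq:slope}
\partial_bT^0(b,\theta^0)\ge\partial_bT^0(b^*+\ep,\theta^0)=\rho\kappa_0(\Delta-\ep/2)+o(\Delta+\ep).
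\end{equation}
In the same way,
\[
A-\zeta=(\rho+o(1))(A-\zeta)+\tfrac12\rho\kappa_0(\Delta-\ep/2)^2+o(\Delta^2+\ep^2),
\]
and so
\begin{align*}
\cL^0(\beta,\ep):=d\Phi^0(\beta A)-d\Psi^0(b^*,\theta^0)
&=\rho(A-\zeta)+\tfrac12\rho\kappa_0(\ep/2)^2+o(\Delta^2+\ep^2)\\
&=\frac{\rho^2\kappa_0\Delta^2}{2(1-\rho)}\,\Lambda\Big(\frac{\ep}{2\Delta}\Big)+o(\Delta^2+\ep^2),
\end{align*}
where $\Lambda(z):=1-2z+z^2/\rho$. The function $\Lambda$ decreases on $[0,\rho]$. At $z^*:=\rho/(1+\rho)$ it equals the constant in the theorem.

By Lemma \ref{lem:smooth}, as $s\downarrow0$ we have $A_\expo\to A$ and $\hat\theta\to\theta^0(\beta,0)$. Hence $\cL(\hat V)\to\cL^0(\beta,0)$, which is positive for $\beta$ near one.

\emph{Step 2: the upper bound.} Fix $0<z_1<z_2<z^*$ and let $E:=[2z_1\Delta,2z_2\Delta]$. Note that $\rho(1-z)>z$ for $z\le z_2$. By \eqref{eq:slope}, we may fix $\beta$ so close to one that
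\begin{equation}\label{eq:strict}
\partial_bT^0(b,\theta^0)>\tfrac12\kappa^+\ep\qquad\text{for all }\ep\in E\text{ and }b\in[b^*,b^*+\ep].
\end{equation}
We may also assume that the values of $b^*(\theta^0,\ep)/\ep$ at the two ends of $E$ differ by more than two, since this difference is of order $1/\Delta$.

Apply Lemma \ref{lem:small} on $\mathcal U\times E$. By part 1, for small $s$ equation \eqref{L1} has a unique solution in $\mathcal U$. This solution is continuous in $\ep\in E$ and converges uniformly to $\theta^0$. By the intermediate value theorem, some $\ep\in E$ satisfies \eqref{L2} as well.

Take $M$ larger than $\frac12\kappa^+\ep$ on $\mathcal U\times E$. Part 2 provides $\iota>0$ such that \eqref{L3} holds on $[b^*,b^*+\iota]$ for small $s$. On $[b^*+\iota,b^*+\ep]$, part 1 and \eqref{eq:strict} give $\partial_bT_\ep\ge\frac12\kappa^+\ep$ for small $s$. Integrating from the right endpoint gives \eqref{L3} there too.

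So a ladder equilibrium with mesh in $E$ exists for every small $s$. By \eqref{eq:digital} and \eqref{eq:wV},
\[
\limsup_{s\downarrow0}\mathcal R(\beta,s)\le\max_{\ep\in E}\frac{\cL^0(\beta,\ep)}{\cL^0(\beta,0)}=\Lambda(z_1)+o(1).
\]
Now let $\beta\uparrow1$ and then $z_1\uparrow z^*$.

\emph{Step 3: the lower bound.} Fix $\beta$ near one. Choose $s_i\downarrow0$ and ladder equilibria with data $(\theta_i,\ep_i,V_i)$ such that $\cL(V_i)/\cL(\hat V)$ tends to $\liminf_{s\downarrow0}\mathcal R(\beta,s)$. By Step 2, this limit is below one. Since $V_i\le V_\pre$, for large $i$ we have
\begin{equation}\label{eq:nearA}
x^{-\alpha}V_i(x)=A+O(\eta)\qquad\text{for all }x>0.
\end{equation}
Then \eqref{eq:V} gives $\theta_i=A+O(\eta)$.

We next show that $\ep_i$ is small. Let
\[
\mu(\ep):=\sup\{g(b;A)^+:|b-a(A)|\ge\ep/2\}.
\]
This function is non-increasing, and it is less than $m(A)$ for $\ep>0$. Choose $\ell$ such that $a(A)$ lies midway between two available log-returns. Then $f(Y_\ell;A)\le\mu(\ep_i)Y_\ell$. For $c\in(0,1)$ and $B:=\{RZ<1-c\}$, the budget constraint and H\"older's inequality give
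\[
\E[f(Y_\ell;A)]\le\frac{R\mu(\ep_i)}{1-c}+K\,\mathbb P(B)+\E\big[Z^{-\alpha/(1-\alpha)};B\big]^{1-\alpha}.
\]
The last two terms vanish as $s\downarrow0$, and $c$ is arbitrary. By \eqref{eq:nearA}, the left side is $Rm(A)+O(\eta)$. Hence $\limsup_i\,(m(A)-\mu(\ep_i))=O(\eta)$, and so $\limsup_i\ep_i\to0$ as $\beta\uparrow1$.

Pass to a subsequence along which $(\theta_i,\ep_i)\to(\theta,\ep)$. If $\ep=0$, Lemma \ref{lem:close} gives $\cL(V_i)/\cL(\hat V)\to1$, which is impossible. So $\ep>0$, the pair $(\theta,\ep)$ is regular, and $\theta\in\mathcal U$. By Proposition \ref{prop:char} and Lemma \ref{lem:small}, conditions \eqref{L1} and \eqref{L4} hold in the limit with $T^0$ in place of $T_\ep$. The first gives $\theta=\theta^0(\beta,\ep)$. The second, together with \eqref{eq:slope}, gives
\[
\rho(\Delta-\ep/2)\ge\ep/2+o(\Delta+\ep),\qquad\text{that is,}\qquad \frac{\ep}{2\Delta}\le z^*+o(1).
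\]
Finally, $\cL(V_i)\ge V_\pre(1)-V_i(1)$. This lower bound tends to $\cL^0(\beta,\ep)$ by \eqref{eq:wV}, Lemma \ref{lem:small} and $g(b^*+\ep)=g(b^*)$. Therefore $\liminf_{s\downarrow0}\mathcal R(\beta,s)\ge\Lambda(z^*)+o(1)$.
\end{proof}

\begin{rem}\label{rem:rho}
Whenever $\delta>\alpha r$, condition \eqref{eq:S} holds on a non-empty interval of benchmarks. Indeed, $Rm(0)/K$ is proportional to $1/\gamma$. At the benchmark where it equals one, \eqref{eq:geom} gives
\[
K=R\int_{\ut}^0e^{(\alpha-1)a(\theta)}\rd\theta\le R^\alpha|\ut|<|\ut|/d,
\]
so any slightly larger $\gamma$ will do.

Under \eqref{eq:S} we have $\gamma^\alpha<|\ut|/(dk)$ and $e^{a}\le\gamma(1+k^{-1/(1-\alpha)})$. With $r=0$, it follows that $\rho\to1$ as $k\to\infty$ and $\delta\to0$. The constant in Theorem \ref{thm:constant} decreases in $\rho$, so its infimum over the admissible parameters is $1/4$.
\end{rem}

\section{Discussion of the main results}\label{sect:discuss}

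The selves disagree about how hard to gamble. The current self puts the weight $\theta<0$ on future wealth, while the preceding self would have them use $\theta/\beta<\theta$. By \eqref{eq:geom}, the earlier self therefore wants a higher minimal surviving return $e^a$.

On a ladder, this minimal return is $e^b$, and $b$ depends on the initial wealth. It is highest, at about $a+\ep/2$, when the later self is just willing to drop the lowest rung in use. Condition \eqref{L2} places these wealth levels on the ladder itself. A self who ends the period on a rung thus induces the next self to act more as the earlier selves would like.

This incentive competes with the concavity of the utility of gains. Between two rungs, the continuation weight $w$ is convex with curvature about $\chi\kappa$, whereas the utility is concave with curvature at most about $\kappa$. When $\chi>1$ the agent is risk seeking between the rungs in use and gambles onto them. The index is large when $s\,m$ is small, because surviving returns are then concentrated just above $e^a$. Part 1 of Theorem \ref{thm:dominate} makes $m$ small, and part 2 makes $s$ small.

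In \cite{HT}, a sophisticated agent trades like a naive one with a different $\beta$. Ladder equilibria cannot be described in this way. Their returns have several positive atoms and no density, while \eqref{eq:Ytheta} has a density away from zero. They are nevertheless feedback strategies of the kind described in \cite[Remark 2.1]{HT}. Within a period, the price of \eqref{eq:stair} is strictly monotone in the pricing kernel, so its hedge is a function of time, current wealth and start-of-period wealth. A change in the unit of wealth moves the ladder, so each of our equilibria belongs to a continuum of them.

For the unfavorable case, the figures in \cite{HT} use $\alpha=0.5$, $k=1.25$, $\gamma=2.5$, $\delta=0.3$, $r=0.01$ and $\tau=1$. Here $m(0)=(K+\sqrt{K^2+\gamma})/(2\gamma)$, and the three terms in \eqref{eq:S} are about $0.91$, $1.98$ and $2.16$. So for these values and every $\beta\in(0,1)$, the periodic equilibrium is dominated once the Sharpe ratio is small enough. We do not claim this for the Sharpe ratio $0.6$ used in those figures.

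\section{Concluding remarks}\label{sect:conclude}

The uniqueness of the periodic equilibrium extends to all Markov strategies when the prospect is neutral. When the prospect is unfavorable, the extension fails for an interval of benchmarks, however weak the present bias is. A welfare analysis of the kind proposed in \cite{HT} must therefore say which equilibrium is played, since self-imposed wealth targets can deliver nearly three quarters of the benefit of full commitment.

Several cases are not settled here. We do not treat $\chi=1$ or a favorable prospect. For $\chi<1$ we exclude only fine ladders, and other wealth-dependent equilibria may exist. The constant in Theorem \ref{thm:constant} is optimal among ladder equilibria in the stated iterated limit. We do not know whether other Markov equilibria do better.

\appendix

\section{Proof of Lemma \ref{lem:smooth}}

Substituting $N=n-x$ in \eqref{eq:Ytheta}, the budget equation becomes
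\[
\int_0^\infty I(me^{-sx})\,\cN'(n-s-x)\rd x=R .
\]
Each of $\Phi+K$, $H$ and $C$ has the form $\int_0^\infty G(I(me^{-sx}))\,\cN'(n-x)\rd x$, with $G(y)$ equal to $f(y)$, $y^\alpha$ and $\kappa(y;\theta)y^\alpha$ respectively.

For $0<q\le m$ we have $e^a\le I(q)\le\gamma+(\alpha/q)^{1/(1-\alpha)}$. By \eqref{eq:kappa} we also have $|f''(I(q))|\ge(1-\alpha)q/I(q)$. So for $\theta>\ut$, the factors multiplying $\cN'$, and their first derivatives in the parameters, grow at most exponentially in $x$, locally uniformly. Near $\theta=\ut$, the point $\bar y$ is finite and $f''(\bar y)<0$. Then $I$ is smooth up to $q=0$, and these factors and derivatives are bounded. All four integrals are therefore $C^1$ in $(n,\theta,s,\gamma)$.

Since $I(me^{-sx})$ is non-decreasing in $x$, integration by parts shows that the budget integral has derivative at least $e^a\cN'(n-s)>0$ in $n$. The integral tends to $0$ as $n\to-\infty$, and its limit as $n\to\infty$ is at least $e^a>R$. The implicit function theorem gives the regularity.

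For $s>0$, $H(\theta)$ is a subgradient of the convex function $\Phi$. So $\Phi'=H$ and $H'\ge0$, and both relations extend to $s=0$ by continuity. At $s=0$ we have $Y^\theta=e^a\one_{\{N<n\}}$ with $e^a\cN(n)=R$, so $\Phi=Rm-K$. \qed

\section{Proof of Lemma \ref{lem:fine}}

Let $P(q)=P(q,\lambda):=\E[(q-\lambda Z)^+]$. This function is smooth on $\bR\times(0,\infty)$ and vanishes for $q\le0$. Its second derivative $P''$ in $q$ is the density of $\lambda Z$. Define
\begin{align*}
\cD_\ep(b,\theta,\lambda)&:=\lambda-K+\sum_{j\ge0}(y_j-y_{j-1})P(q_j),\\
\cD_0(b,\theta,\lambda)&:=\lambda-K+e^bP(g(b))+\int_{e^b}^\infty P(f'(y))\rd y,\\
\cC(b,\theta,\lambda)&:=\int_{e^b}^\infty P''(f'(y))\,\big(yf''(y)\big)^2\rd y .
\end{align*}
For $b\in[b^*,b^*+\ep]$ we have $\cD_\ep=\lambda-K+\E[J(\lambda Z)]$. Its minimum over $\lambda$ is $\Psi_\ep$, and at the minimizer $\partial_\theta\cD_\ep=\E[(Y^{b,\theta})^\alpha]$. We use $\min_\lambda\cD_\ep$ to extend $\Psi_\ep$ to a fixed neighborhood of a point $(a(\theta),\theta)$. By the envelope theorem,
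\begin{equation}\label{eq:TPsi}
T_\ep=d\,(\beta\Psi_\ep+\eta\theta\,\partial_\theta\Psi_\ep)\qquad\text{for }b\in[b^*,b^*+\ep].
\end{equation}

Similarly, $\cD_0(a,\theta,\cdot)$ is the dual function of the unrestricted problem. Its second derivative is positive. Its minimum $\Phi(\theta)$ is attained at the value $\lambda(\theta)$ for which $\{\lambda Z<m\}=\{N<n\}$. There $P''(m)=\cN'(n)/(sm)$. Also $\cC(a,\theta,\lambda(\theta))=C(\theta)$, because $P''(f')|f''|$ is the density of $Y^\theta$ on $(e^a,\infty)$.

\emph{Step 1: expansion in $\ep$.} We show that $\ep^{-2}(\cD_0-\cD_\ep)\to\cC/24$, locally uniformly together with all derivatives. Write
\[
\cD_0-\cD_\ep=\sum_{j\ge0}\Gamma(b+j\ep,\ep),\qquad
\Gamma(x,\ep):=e^x(e^\ep-1)\Big[\int_0^1P(u_v)\rd v-P\Big(\int_0^1u_v\rd v\Big)\Big],
\]
where $u_v:=f'\big(e^x(1+v(e^\ep-1))\big)$. Taylor's formula gives
\[
\Gamma(x,\ep)=\tfrac{\ep^3}{24}\,e^{3x}P''(f'(e^x))f''(e^x)^2+O(\ep^4).
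\]
The function $u_v$ and its derivatives in $(x,\ep,\theta)$ are $O(e^{-(1-\alpha)x})$. Every derivative of $P$ vanishes to infinite order at $q=0$. Hence every derivative of $\Gamma$ in $(x,\ep,\theta,\lambda)$ is $O(e^{-x})$. By the integral form of the Taylor remainder, $\Gamma_3:=\Gamma/\ep^3$ extends smoothly to $\ep=0$ with the same bounds. So the Riemann sums $\ep\sum_j\Gamma_3(b+j\ep,\ep)$ converge, together with all derivatives, to $\int_b^\infty\Gamma_3(x,0)\rd x=\cC/24$.

By the implicit function theorem, the minimizers $\lambda_\ep(b,\theta)$ of $\cD_\ep$ and $\lambda_0(b,\theta)$ of $\cD_0$ are smooth. They differ by $O(\ep^2)$, together with all derivatives. Since $\partial_\lambda\cD_0=0$ at $\lambda_0$,
\[
\Psi_\ep=\cD_0(b,\theta,\lambda_0)-\tfrac{\ep^2}{24}\,\cC(b,\theta,\lambda_0)+\ep^2r_\ep,
\]
where $r_\ep\to0$ together with all derivatives.

\emph{Step 2: expansion in $\nu:=b-a(\theta)$.} Put $p(\theta):=e^ag''(a)^2\,\cN'(n)/(sm)$. By \eqref{eq:geom} and \eqref{eq:chi},
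\begin{equation}\label{eq:pa}
d\eta\theta\,p\,a'=\chi(\theta)\kappa(\theta).
\end{equation}
Since $f'(e^b)=g+g'$,
\[
\partial_b\cD_0=e^b\big[P(g)+P'(g)g'-P(g+g')\big]=-\tfrac12e^bP''(g)(g')^2+O(|g'|^3).
\]
Thus $\cD_0(b,\theta,\lambda)-\cD_0(a,\theta,\lambda)$ is $\nu^3$ times a smooth function, which equals $-p/6$ at $(a,\theta,\lambda(\theta))$. It follows that $\lambda_0-\lambda(\theta)=O(\nu^3)$. Also $\partial_b\cC=-p$ at the same point. Therefore
\begin{equation}\label{eq:master}
\Psi_\ep=\Phi-\tfrac p6\nu^3-\tfrac{\ep^2}{24}(C-p\nu)+\nu^4S_1+\ep^2\nu^2S_2+\ep^2r_\ep,
\end{equation}
where $S_1$ and $S_2$ are smooth functions of $(b,\theta)$ which do not depend on $\ep$.

\emph{Step 3: conclusion.} On $[b^*,b^*+\ep]$ we have $|\nu|\le\ep$, so \eqref{eq:master} gives \eqref{eq:fine2}. Differentiating \eqref{eq:master} and using $\partial_\theta\nu=-a'$, we obtain
\[
\partial_b^2\Psi_\ep=o(1),\qquad
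\partial_b^2\partial_\theta\Psi_\ep=pa'+o(1),\qquad
\partial_\theta\Psi_\ep=H+\tfrac12pa'\nu^2-\tfrac{\ep^2}{24}(C'+pa')+o(\ep^2).
\]
The first two relations, with \eqref{eq:TPsi} and \eqref{eq:pa}, give \eqref{eq:fine1}. At $b=b^*+\ep$ we have $\nu=\ep/2+O(\ep^2)$, and the third becomes
\[
\partial_\theta\Psi_\ep=H+\tfrac{\ep^2}{24}(2pa'-C')+o(\ep^2).
\]
This gives \eqref{eq:fine3}. The convergence in $C^1$ follows from \eqref{eq:TPsi} and \eqref{eq:master}, because $b^*(\cdot,\ep)\to a$ in $C^1$. \qed

\section{Proof of Lemma \ref{lem:small}}

The constants $c,c'>0$ below are uniform over the compact set and over $b\in[b^*,b^*+\ep]$, and they do not depend on $s$. Define $n$ by $\{\lambda Z<q_0\}=\{N<n\}$. Put $v_j:=s^{-1}\log(q_0/q_j)$, with $v_j=\infty$ if $q_j\le0$. Let $G$ be $f(\cdot;\theta)$ or $f(\cdot;\theta/\beta)$. By \eqref{eq:stair},
\begin{equation}\label{eq:sums}
R=\sum_{j\ge0}(y_j-y_{j-1})\cN(n-s-v_j),\qquad
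\E[G(Y^{b,\theta})]=\sum_{j\ge0}\big(G(y_j)-G(y_{j-1})\big)\cN(n-v_j).
\end{equation}
The two choices of $G$ give $\Psi_\ep+K$ and $T_\ep/(d\beta)+K$.

For $j\ge2$ we have $q_j^+\le q_2^+<q_0$, and $q_j$ decays exponentially. Hence $v_j\ge cj/s$. When $v_j$ is finite, its gradient in $(b,\theta)$ is at most $c's^{-1}e^{sv_j}$. By Gaussian decay, the terms with $j\ge2$ have a sum which tends to zero as $s\downarrow0$, together with its first derivatives in $(b,\theta,n)$, uniformly for bounded $n$.

Now replace $v_1$ in \eqref{eq:sums} by a free variable $v\ge0$. In the limit $s=0$ the first equation reads
\[
y_0\cN(n)+(y_1-y_0)\cN(n-v)=R .
\]
Its solution satisfies $R/y_1\le\cN(n)\le R/y_0<1$. So $n$ is bounded, and the derivative of the left side in $n$ is bounded away from zero, uniformly in $v$. For small $s$ we can therefore solve the first equation of \eqref{eq:sums} for $n$ and substitute the result into the second. This defines $\cE_s(b,\theta,v)$ with
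\[
\E[G(Y^{b,\theta})]=\cE_s(b,\theta,v_1),\qquad |\partial_v\cE_s|\le c'e^{-v}.
\]
The first derivatives of $\cE_s$ are bounded. As $s\downarrow0$, $\cE_s$ converges uniformly, together with these derivatives, to
\[
\cE_0=R\Big[(1-\pi)\frac{G(y_0)}{y_0}+\pi\frac{G(y_1)}{y_1}\Big],\qquad \pi:=\frac{y_1\cN(n-v)}{R}.
\]
In the limit equation $0<\partial_vn<1$, so $\partial_v\pi<0$. Moreover $\pi$ and its first derivatives tend to zero as $v\to\infty$. Finally, \eqref{eq:q01} and $g''<0$ give
\[
v_1=0\ \text{ at }b=b^*,\qquad v_1\ge c\,(b-b^*)/s,\qquad |\nabla v_1|\le c'/s .
\]

(1) For $b\ge b^*+\iota$ we have $v_1\ge c\iota/s\to\infty$. The chain-rule term $\partial_v\cE_s\,\nabla v_1$ is $O(s^{-1}e^{-c\iota/s})$. So $\E[G(Y^{b,\theta})]\to RG(y_0)/y_0$ together with its first derivatives, which is the claim.

(2) Take $G=f(\cdot;\theta/\beta)$. At $b=b^*$ we have $f(y_0;\theta)/y_0=f(y_1;\theta)/y_1$, and so
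\[
\frac{G(y_1)}{y_1}-\frac{G(y_0)}{y_0}=\Big(\frac\theta\beta-\theta\Big)\big(y_1^{\alpha-1}-y_0^{\alpha-1}\big)>0 .
\]
Hence $\partial_v\cE_0(b^*,\theta,v)<0$ for all $v\ge0$. We use the convergence of derivatives on $v\le1$ and the uniform convergence on $v\ge1$. For small $s$ they give
\[
\cE_s(b^*,\theta,v)\le\cE_s(b^*,\theta,0)-c\min(v,1).
\]
Since $\partial_b\cE_s$ is bounded, it follows, after adjusting the constants, that
\[
T_\ep(b,\theta)-T_\ep(b^*,\theta)\le c'(b-b^*)-c\min\big(c(b-b^*)/s,\,1\big).
\]
The right side is at most $-M(b-b^*)$ whenever $b-b^*\le c/(c'+M)$ and $s\le c^2/(c'+M)$. \qed

\end{document}
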